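\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\overline{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SW}{\mathcal{SW}}
\newcommand{\LRC}{\mathcal{LRC}}
\newcommand{\CV}{\mathcal{CV}}

\title{Recursive computation of invariant distributions with the Milstein scheme:\\
Gaussian test functions, sharp step and moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
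We extend the two theorems of Pag\`es and Rey on the almost sure convergence of the weighted empirical measures of the decreasing step Milstein scheme. In the exponential case, we prove convergence for test functions up to Gaussian growth, with the optimal range of exponents and without commutativity of the noise, although these functions need not be integrable under the scheme. The condition $\gamma_n\log n\to0$ on the steps is sufficient, and $\gamma_n\sqrt{\log n}\to0$ is sufficient for a natural class of Lipschitz diffusion coefficients. For non-increasing steps, neither condition can be weakened. In the polynomial case, with steps of order $n^{-r}$, we find the exact moments of the innovations that are needed for $\mathrm{L}^{2p}$-Wasserstein convergence. Their orders remain bounded as $p\to\infty$.
\end{abstract}

\section{Introduction}

In this paper, we study which unbounded functions can be integrated against the invariant distribution $\nu$ of a Brownian diffusion by averaging along a single path of its Milstein scheme $(\X_n)_{n\geqslant0}$. The steps $\gamma_n$ tend to zero and the averages are
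\begin{equation}\label{eq:nu}
\nu_n^\eta=\frac1{H_n}\sum_{k=1}^n\eta_k\,\delta_{\X_{k-1}},\qquad H_n=\sum_{k=1}^n\eta_k,
\end{equation}
the usual choice of weights being $\eta=\gamma$.

Ergodic simulation with a constant step was analysed in \cite{Talay}. The algorithm \eqref{eq:nu} is due to Lamberton and Pag\`es \cite{LP02,LP03}, who proved its almost sure convergence for the Euler scheme and test functions with polynomial growth. Still for the Euler scheme, Lemaire \cite{Lemaire} treated exponential growth and Panloup \cite{Panloup} treated L\'evy noise. Pag\`es and Rey \cite{PR1} then placed these results in an abstract framework. Its central assumption, the recursive control, is a Lyapunov inequality for the transition kernels of the scheme.

In \cite{PR2}, they applied this framework to the Milstein scheme. Let $V$ be an essentially quadratic Lyapunov function, and let $U$ and $\W$ be the innovations which stand for the normalized Brownian increments and iterated integrals. Theorem 3.1 of \cite{PR2} is based on the function $V^p$ and requires moments of order at least $2p$ for $U$ and $\W$. Theorem 3.2 of \cite{PR2} is based on $\exp(\lambda V^p)$. It requires $p\leqslant1/2$, Gaussian increments, commutative noise and a bounded Milstein coefficient. Related works deal with rates of convergence \cite{PR3,CP}, with the marginal laws of decreasing step schemes \cite{BBC,ABK}, or with the Milstein scheme with constant step \cite{WL}. We know of no extension of the two theorems above to larger classes of test functions.

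The restriction $p\leqslant1/2$ is inherent in the recursive control. A Milstein increment is quadratic in the Brownian motion, so its tails are in general only exponential. For $p>1/2$, the expectation of $\exp(\lambda V^p)$ is then infinite after one step, however small $\gamma$ and $\lambda$ are. We show that the averages converge nonetheless. For $\eta=\gamma$, our results read as follows.
\begin{itemize}
\item Let $p\in(0,1]$ and assume a mean reverting condition for $\exp(\lambda V^p)$ which involves only the coefficients of the diffusion. If $\gamma_n\log n\to0$, convergence holds for test functions of order $\exp(\lambda'V^p)$, for all $\lambda'<\lambda$. The noise may be non-commutative and the Milstein coefficient may grow linearly. If the coefficients grow more slowly, $\gamma_n(\log n)^\theta\to0$ is enough, with an explicit $\theta<1$ (Theorem \ref{th:exp}).
\item For $\gamma_n\asymp n^{-r}$ and $p>1$, the moments of order $2p$ of \cite{PR2} can be replaced by moments of order $\frac{2p}{1+r(p-1)}$ for $U$ and $\frac{2p}{1+r(2p-1)}$ for $\W$, besides square integrability (Theorem \ref{th:pol}). Moments of orders larger than $2/r$ and $1/r$ are enough even for test functions with Gaussian growth (Theorem \ref{th:exp}).
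\item These conditions on the steps and on the moments are necessary in explicit examples (Theorem \ref{th:opt}).
\end{itemize}
The theorem of \cite{PR2} on censored jump processes is not considered here.

We replace the recursive control by an inequality which is required only below a level that increases with time. Lyapunov inequalities outside rare events were developed by Hutzenthaler and Jentzen \cite{HJ} to bound the moments of schemes; see \cite{HJW} for exponential moments. To pass from such an inequality to pathwise averages, we use a virtual queue, a device from stochastic network optimization \cite{Neely}. The truncation in the polynomial case is that of the Marcinkiewicz--Zygmund strong law. A comparable balance between steps and moments is known in stochastic approximation, see \cite{NNNM}. The limit is identified as in \cite{LP02,PR1}.

Section \ref{sec:abs} contains the abstract results and Section \ref{sec:mil} applies them to the Milstein scheme.

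\section{Convergence to invariant distributions -- A localized approach}\label{sec:abs}

\subsection{Presentation of the abstract framework}

\subsubsection{Construction of the random measures}

Let $E$ be a locally compact separable metric space and let $(Q_\gamma)_{\gamma>0}$ be Markov kernels on $E$, with pseudo-generator $\widetilde A_\gamma f=(Q_\gamma f-f)/\gamma$. Throughout the paper,
\[
\gamma_n>0,\quad\gamma_n\to0,\quad\Gamma_n=\gamma_1+\dots+\gamma_n\to\infty,\qquad\eta_n\geqslant0,\quad\eta_1>0,\quad H_n\to\infty .
\]
We consider an $(\F_n)$-Markov chain $(\X_n)$ whose transition from time $n-1$ to time $n$ is $Q_{\gamma_n}$, and we define $\nu^\eta_n$ by \eqref{eq:nu}. The law of $\X_0$ is arbitrary. We fix $s\geqslant1$ and put
\[
w_n=\eta_n/\gamma_n,\qquad\ell_n=\Gamma_n^{1/s},\qquad\ell_0=0 .
\]
The letter $C$ denotes a finite constant which may change from line to line.

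\subsubsection{Assumptions on the random measures}

\paragraph{Localized recursive control.}
Let $Y:E\to[1,\infty)$ and $F:E\to\R_+$ be continuous, with $F\leqslant CY$ and $F(x)\to\infty$ as $x\to\infty$. Let $\beta\geqslant0$. We say that $\LRC(Y,F,\beta)$ holds if there are $\tau>s$, $n_0\geqslant1$ and Borel functions $e_n:E\to\R_+$ such that $\sum_ne_n(\X_{n-1})<\infty$ a.s. and
\begin{equation}\label{eq:LRC}
\int_E\big(\ell_n\wedge(Y(z)+y)\big)^\tau Q_{\gamma_n}(x,dz)\leqslant\big(Y(x)+y+\gamma_n(\beta-F(x))\big)^\tau+\ell_n^\tau\,e_n(x)
\end{equation}
whenever $n\geqslant n_0$, $y\geqslant0$ and $Y(x)\leqslant\ell_n$. We always take $n_0$ so large that $\gamma_nF\leqslant Y$ for $n\geqslant n_0$. This assumption allows $Q_\gamma Y=+\infty$.

\paragraph{Step weight assumption.}
We will assume
\[
\SW(s)\quad\equiv\qquad\sum_{k<n}(w_{k+1}-w_k)_+\,\ell_k=O(H_n)\quad\text{and}\quad\sum_{n\geqslant1}\gamma_n\Big(\frac{w_n}{H_n}\Big)^2<\infty .
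\]
We have $\ell_k-\ell_{k-1}\leqslant\gamma_k\Gamma_k^{1/s-1}\leqslant C\gamma_k$. An Abel transform and the first condition thus give
\begin{equation}\label{eq:abel}
w_n\ell_n+\sum_{k<n}|w_{k+1}-w_k|\ell_k=\sum_{k\leqslant n}w_k(\ell_k-\ell_{k-1})+2\sum_{k<n}(w_{k+1}-w_k)_+\ell_k\leqslant CH_n .
\end{equation}

\subsection{Convergence}

\subsubsection{Almost sure tightness}

\begin{theorem}\label{th:tight}
Assume $\LRC(Y,F,\beta)$ and $\SW(s)$. Assume also that some compact set $\mathcal K$ is a.s. visited infinitely often by $(\X_n)$. Then $\limsup_n\nu_n^\eta(F)\leqslant\beta+1$ a.s.
\end{theorem}

\begin{proof}
The set $\{F\leqslant\beta+1\}$ is compact. Hence there is $C_0$ such that $(Y+\gamma_n\beta)^\tau\leqslant Y^\tau+C_0\gamma_n$ on this set, for all $n$. Put $d_n=C_0\gamma_n\ell_n^{-\tau}+e_n(\X_{n-1})$. This sequence is predictable, and it is a.s. summable because $\tau>s$.

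Let $\varepsilon,\delta\in(0,1)$. Choose $j\geqslant n_0$ such that $\PP(\sum_{n>j}d_n>\delta)\leqslant\delta$ and $\sup_{\mathcal K}Y^\tau\leqslant\delta\ell_j^\tau$. Let $N$ be the first time $n\geqslant j$ at which $\X_n\in\mathcal K$. Define $S_n=0$ for $n\leqslant N$ and
\[
S_n=\big(S_{n-1}+\gamma_n(F(\X_{n-1})-\beta-1)\big)_+\quad(n>N),\qquad Z_n=1\wedge\Big(\frac{Y(\X_n)+S_n}{\ell_n}\Big)^\tau .
\]
The sequence $(S_n)$ is predictable and $Z_N\leqslant\delta$. We claim that
\begin{equation}\label{eq:super}
\E[Z_n\mid\F_{n-1}]\leqslant Z_{n-1}+d_n\qquad\text{on }\{n>N\}.
\end{equation}
This is obvious if $Z_{n-1}=1$. Otherwise $T:=Y(\X_{n-1})+S_{n-1}<\ell_{n-1}$, so we may apply \eqref{eq:LRC} with $x=\X_{n-1}$ and $y=S_n$. If $S_n>0$, the first term on its right-hand side equals $(T-\gamma_n)^\tau\leqslant T^\tau$. If $S_n=0$, then $F(\X_{n-1})\leqslant\beta+1$ and this term is at most $T^\tau+C_0\gamma_n$. Dividing by $\ell_n^\tau\geqslant\ell_{n-1}^\tau$ proves \eqref{eq:super}.

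Stop the process $Z_n+\delta-\sum_{k=N+1}^nd_k$, $n\geqslant N$, at the first $n$ for which $\sum_{k=N+1}^{n+1}d_k>\delta$. We obtain a non-negative supermartingale with initial value at most $2\delta$. By the maximal inequality,
\[
\PP\Big(\sup_{n\geqslant N}Z_n\geqslant\varepsilon^\tau\Big)\leqslant\delta+2\delta\varepsilon^{-\tau}.
\]
Outside this event, $S_n\leqslant\varepsilon\ell_n$ for every $n$, and \eqref{eq:abel} yields
\[
\sum_{k=N+1}^n\eta_k\big(F(\X_{k-1})-\beta-1\big)\leqslant\sum_{k=1}^nw_k(S_k-S_{k-1})=w_nS_n+\sum_{k<n}(w_k-w_{k+1})S_k\leqslant C\varepsilon H_n .
\]
Thus $\limsup_n\nu_n^\eta(F)\leqslant\beta+1+C\varepsilon$ with probability at least $1-\delta-2\delta\varepsilon^{-\tau}$, where $C$ is the constant of \eqref{eq:abel}. We let $\delta\to0$ and then $\varepsilon\to0$.
\end{proof}

\subsubsection{Identification of the limit}

The next statement is a form of the argument of \cite{LP02,PR1}.

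\begin{proposition}\label{prop:id}
Assume $\SW(s)$. Let $f,g$ be bounded Borel functions such that, as $\gamma\to0$,
\begin{equation}\label{eq:inf}
\|\widetilde A_\gamma f-g\|_\infty\to0\qquad\text{and}\qquad\sup_{x\in E}\int_E|f(z)-f(x)|^2Q_\gamma(x,dz)=O(\gamma).
\end{equation}
Then $\nu_n^\eta(g)\to0$ a.s.
\end{proposition}

\begin{proof}
With $M_k=f(\X_k)-Q_{\gamma_k}f(\X_{k-1})$, we have
\[
\nu_n^\eta(g)=o(1)+\frac1{H_n}\sum_{k\leqslant n}w_k\big(f(\X_k)-f(\X_{k-1})\big)-\frac1{H_n}\sum_{k\leqslant n}w_kM_k .
\]
The first sum is bounded in absolute value by $\|f\|_\infty(w_1+w_n+\sum_{k<n}|w_{k+1}-w_k|)$. This is $o(H_n)$ by \eqref{eq:abel}, since $\ell_k\to\infty$. Next, $\E M_k^2\leqslant C\gamma_k$, so the martingale $\sum_kw_kM_k/H_k$ is bounded in $\mathrm L^2$. Kronecker's lemma completes the proof.
\end{proof}

\subsection{About the step weight assumption}

When $s<2$, the second condition in $\SW(s)$ follows from the first, by \eqref{eq:abel}. In particular, $\SW(1)$ holds for arbitrary steps if $(w_n)$ is non-increasing, for instance if $\eta=\gamma$. It also holds for $\gamma_n=n^{-r}$ and $\eta_n=n^{-r'}$ with $0<r<1$ and $r'\leqslant1$.

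The parameter $s$ is only there to accommodate the faster weights of \cite{PR2}. The conditions $\SW_{\mathcal I,\gamma,\eta}(\rho,\gamma\mapsto\gamma^{\rho/2})$ and $\SW_{\mathcal{II},\gamma,\eta}$ of that paper, where $\rho\in[1,2]$, imply $\SW(s)$ for all $s\geqslant\rho$. Indeed, the first one says that $v_n=\gamma_n^{\rho/2-1}(w_n/H_n)^\rho$ is non-increasing with $\sum\gamma_nv_n<\infty$. Then $v_n\Gamma_n$ is bounded, so that $w_n\Gamma_n^{1/\rho}=O(H_n)$ and $(w_n/H_n)^2\leqslant Cv_n$. The second one forces $(w_n)$ to be eventually monotone.

\section{Application to the Milstein scheme}\label{sec:mil}

\subsection{Presentation and main results}

Let $W$ be a $d'$-dimensional Brownian motion and consider, in $\R^d$,
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad Af=\langle b,\nabla f\rangle+\tfrac12\operatorname{Tr}[\sigma\sigma^*D^2f].
\]
We assume that $b$ is continuous, that $\sigma$ is $\mathcal C^1$, and that the martingale problem for $A$ on the space $\mathcal C^2_K(\R^d)$ of compactly supported $\mathcal C^2$ functions is well posed. Under the growth condition below, this is the case if $b$ is locally Lipschitz. All norms are Euclidean, so $|\sigma|^2=\operatorname{Tr}[\sigma\sigma^*]$.

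Let $\sigma_i$ be the $i$-th column of $\sigma$. The Milstein coefficient is $m=(m_{ij})$ with $m_{ij}=\sum_l\partial_{x_l}\sigma_i\,\sigma_{l,j}$, and we write $m\cdot\W=\sum_{i,j}m_{ij}\W^{ij}$. The scheme is
\begin{equation}\label{eq:scheme}
\X_n=\X_{n-1}+\gamma_nb(\X_{n-1})+\sqrt{\gamma_n}\,\sigma(\X_{n-1})U_n+\gamma_n\,m(\X_{n-1})\cdot\W_n .
\end{equation}
The pairs $(U_n,\W_n)$ are independent copies of a centered and square integrable pair $(U,\W)$ with $\E[UU^*]=I_{d'}$, and they are independent of $\X_0$. The dependence between $U$ and $\W$ is arbitrary. The genuine Milstein scheme corresponds to $U=W_1$ and $\W^{ij}=\int_0^1W^j_t\,dW^i_t$. The scheme without L\'evy areas corresponds to $U=W_1$ and $\W=(UU^*-I_{d'})/2$.

In the whole section, $V$ is a $\mathcal C^2$ function and $\Phi$ is a continuous function such that
\begin{equation}\label{eq:V}
1\leqslant\Phi\leqslant V,\qquad\lim_{|x|\to\infty}\Phi(x)=\infty,\qquad|\nabla V|^2\leqslant CV,\qquad\|D^2V\|_\infty<\infty,
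\end{equation}
and
\[
\mathfrak B(\Phi)\quad\equiv\qquad|b|^2+|\sigma|^2+|m|^2\leqslant C\Phi .
\]
Up to normalization, these are the assumptions of \cite{PR2}, where $\Phi=\phi\circ V$. For $p>0$, let $\Lambda_p\in[0,\infty)$ be the supremum over $\R^d$ of the largest eigenvalue of $D^2V+(p-1)_+\nabla V^{\otimes2}/V$. For $\lambda\geqslant0$, the mean reverting assumption is
\[
\mathcal R_{p,\lambda}\quad\equiv\qquad\exists\,\alpha,\beta>0,\quad\langle\nabla V,b\rangle+\frac{\Lambda_p}2|\sigma|^2+\frac{\lambda p}2V^{p-1}|\sigma^*\nabla V|^2\leqslant\beta-\alpha\Phi .
\]
The left-hand side is the natural upper bound for $A(e^{\lambda V^p})/(\lambda pV^{p-1}e^{\lambda V^p})$ if $\lambda>0$, and for $A(V^p)/(pV^{p-1})$ if $\lambda=0$. The assumption $\mathcal R_p$ of \cite{PR2} implies $\mathcal R_{p,0}$.

Let $G$ be a positive continuous function which tends to infinity at infinity. We say that $\CV(G)$ holds if, almost surely,
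\begin{equation}\label{eq:UI}
\lim_{R\to\infty}\limsup_{n\to\infty}\nu_n^\eta\big(G\one_{\{|x|>R\}}\big)=0
\end{equation}
and every weak limit point of $(\nu_n^\eta)$ is an invariant distribution of $(X_t)$. The sequence $(\nu^\eta_n)$ is then a.s. tight. If the invariant distribution $\nu$ is unique, $\CV(G)$ implies that $\nu(G)<\infty$ and that, almost surely,
\[
\nu_n^\eta(f)\to\nu(f)\quad\text{for every $\nu$-a.e. continuous Borel function $f$ with }\sup|f|/G<\infty .
\]

\paragraph{Polynomial case.}

\begin{theorem}\label{th:pol}
Let $p>0$ and $s\geqslant1$. Assume \eqref{eq:V}, $\mathfrak B(\Phi)$, $\mathcal R_{p,0}$ and $\SW(s)$, and suppose that $V^{p/s-1}\Phi$ tends to infinity at infinity. Assume one of the following.
\begin{enumerate}[label=\textbf{\roman*.}]
\item $\E|U|^k+\E|\W|^k<\infty$ for some $k>2p$.
\item $p>1$, $\gamma_n\asymp n^{-r}$ with $r\in(0,1)$, and
\begin{equation}\label{eq:mom}
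\E|U|^{\frac{2p}{1+r(p-1)}}+\E|\W|^{\frac{2p}{1+r(2p-1)}}<\infty .
\end{equation}
\end{enumerate}
Then $\CV(V^{p/s-1}\Phi)$ holds.
\end{theorem}

Case \textbf{i} is close to \cite[Theorem 3.1]{PR2} and is included to cover arbitrary steps. The main point is case \textbf{ii}. For $r=1/3$, the orders in \eqref{eq:mom} are $6p/(p+2)<6$ and $3p/(p+1)<3$. When $s=1$, $\Phi=V=1+|x|^2$ and $\nu$ is unique, the conclusion is the a.s. convergence of $\nu_n^\eta$ in $\mathrm L^{2p}$-Wasserstein distance.

\paragraph{Exponential case.}
For $p\in(0,1]$ and $\theta\in[0,1]$, we measure the growth of the noise coefficients by
\[
\mathcal G_p(\theta)\quad\equiv\qquad q:=p(1-\theta)\leqslant\tfrac12,\qquad V^q|\sigma|^2+V^{2q}|m|^2\leqslant CV,\qquad V^q|m|^2\leqslant C\Phi .
\]
Three cases are worth noting.
\begin{itemize}
\item $\mathcal G_p(1)$ always holds, by $\mathfrak B(\Phi)$.
\item If $\sigma$ is Lipschitz and $V^p|\sigma|^2\leqslant C\Phi$, then $|m|\leqslant C|\sigma|$ and $\mathcal G_p(1/2)$ holds.
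\item If in addition $m$ is bounded, then $\mathcal G_p(\theta)$ holds with $\theta=(1-\frac1{2p})_+$.
\end{itemize}

\begin{theorem}\label{th:exp}
Let $p>0$, $\lambda>0$ and $s\geqslant1$. Assume \eqref{eq:V}, $\mathfrak B(\Phi)$, $\mathcal R_{p,\lambda}$ and $\SW(s)$. Assume one of the following.
\begin{enumerate}[label=\textbf{\roman*.}]
\item $p\leqslant1$, $U$ is Gaussian, $\E e^{c|\W|}<\infty$ for some $c>0$, and there is $\theta\in[0,1]$ such that $\mathcal G_p(\theta)$ holds and
\begin{equation}\label{eq:step}
\lim_{n\to\infty}\gamma_n(\log n)^\theta=0 .
\end{equation}
\item $\gamma_n=O(n^{-r})$ with $r\in(0,1]$, and $\E|U|^k+\E|\W|^{k/2}<\infty$ for some $k>2/r$.
\end{enumerate}
Then $\CV(\exp(\lambda'V^p))$ holds for every $\lambda'\in(0,\lambda/s)$.
\end{theorem}

Variables of the second Wiener chaos have an exponential moment. Hence case \textbf{i} covers both the genuine scheme and the scheme without L\'evy areas.

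\begin{remark}
In \cite[Theorem 3.2]{PR2}, $p\leqslant1/2$, the noise is commutative, and the positivity of the matrix $\Sigma$ used there forces $m$ and $V^{p-1}|\sigma|^2$ to be bounded. These bounds give $\mathcal G_p(0)$ as soon as $\sqrt V|m|\leqslant C\Phi$, and \eqref{eq:step} is then no restriction. The mean reverting condition used in the proof of \cite[Proposition 3.2]{PR2} contains the term $\lambda pV^{p-1}|\sigma^*\nabla V|^2$, which is twice ours. (In the displayed assumption of \cite{PR2} this term is divided by $\phi\circ V$, but the proof does not provide that factor.)

For $p>1/2$, no recursive control in the sense of \cite{PR1,PR2} is available. Take the genuine scheme with $d=d'=1$ and $V=1+x^2$. If $m(x)\neq0$, one step from $x$ is a polynomial of degree two in $U$, so $Q_\gamma(e^{\lambda V^p})(x)=\infty$ for all $\gamma,\lambda>0$.
\end{remark}

\begin{remark}
For $s=1$, the range of $\lambda'$ is optimal, except possibly for its endpoint. Let $d=d'=1$, $V=1+x^2$, $\Phi=V^a$ and $0<p\leqslant a\leqslant1$. Suppose that $\sigma>0$, that $xb(x)\sim-c|x|^{2a}$ with $c>0$, and that $\sigma^2(x)\sim|x|^{2(a-p)}$. Then $\mathcal R_{p,\lambda}$ holds for all $\lambda<c/p$. The invariant density is proportional to $\sigma^{-2}(x)\exp\int_0^x2b/\sigma^2=\exp(-(c/p+o(1))|x|^{2p})$, so $\nu(e^{\lambda V^p})=\infty$ for $\lambda>c/p$.
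\end{remark}

\paragraph{Optimality.}

\begin{theorem}\label{th:opt}
Let $d=1$, $b(x)=-x$, $\Phi=V=1+x^2$ and $\eta=\gamma$.
\begin{enumerate}[label=\textbf{\Alph*.}]
\item Let $d'=1$ and let $\sigma:\R\to[1,2]$ be $\mathcal C^1$ with bounded derivative, constant on some open interval but not on $\R$. Let $p>1$ and $\gamma_n\asymp n^{-r}$ with $r\in(0,1)$. If \eqref{eq:mom} holds, then $\nu_n^\gamma\to\nu$ a.s. in $\mathrm L^{2p}$-Wasserstein distance. Otherwise $\sup_n\nu_n^\gamma(V^p)=\infty$ a.s.
\item Let $p,\theta\in(0,1]$ with $q=p(1-\theta)\leqslant1/2$, and suppose that $\theta<1$ or $p=1$. For $M>0$, consider the genuine Milstein scheme with $d'=2$ and
\[
\sigma=(\cos h,\ \sin h),\qquad h'=MV^{1/2-q}.
\]
Then $\mathfrak B(\Phi)$, $\mathcal G_p(\theta)$ and $\mathcal R_{p,\lambda}$ hold for all $\lambda\in(0,1)$, and $\nu=\mathcal N(0,1/2)$. Let $\lambda\in(0,1)$ and let $(\gamma_n)$ be non-increasing. If \eqref{eq:step} holds, then $\nu_n^\gamma(e^{\lambda V^p})\to\nu(e^{\lambda V^p})$ a.s. for every $M$. Otherwise $\sup_n\nu_n^\gamma(e^{\lambda V^p})=\infty$ a.s. for every large enough $M$.
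\end{enumerate}
\end{theorem}

The orders in \eqref{eq:mom} increase to $2/r$ and $1/r$ as $p\to\infty$, and the model of \textbf{A} satisfies $\mathcal R_{1,\lambda}$ for $\lambda<1/4$. Hence the threshold $2/r$ in Theorem \ref{th:exp}.\textbf{ii} cannot be lowered.

In \textbf{B}, the diffusion has the law of the same Ornstein--Uhlenbeck process for every $M$, so the divergence is caused by the Milstein term. The case $p=\theta=1$ shows that $\gamma_n\log n\to0$ is the exact condition under $\mathfrak B(\Phi)$ alone. The case $p=1$, $\theta=1/2$, where $\sigma=(\cos Mx,\sin Mx)$, shows that $\gamma_n\sqrt{\log n}\to0$ is the exact condition for the Lipschitz class above. For $\theta=1$ and a fixed $p<1$, we only obtain that the exponent of the logarithm cannot be lowered, by applying \textbf{B} with $\theta$ close to $1$.

\subsection{Recursive control}

From now on, functions without an argument are evaluated at $x$, and $\E[Z;D]=\E[Z\one_D]$. The symbols $o$ and $O$ are uniform in $x$, in the region under consideration. One step of the scheme leads from $x$ to $x+\Delta$, where
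\[
\Delta=\Delta_1+\Delta_2+\Delta_3,\qquad\Delta_1=\gamma b,\quad\Delta_2=\sqrt\gamma\,\sigma U,\quad\Delta_3=\gamma\,m\cdot\W .
\]
When an index $n$ is present, $\gamma=\gamma_n$. Put $\xi=\gamma+\sqrt\gamma|U|+\gamma|\W|$. For $\gamma\leqslant1$, $\mathfrak B(\Phi)$ gives
\begin{equation}\label{eq:incr}
|\Delta|\leqslant C\sqrt\Phi\,\xi,\qquad\E\Delta=\gamma b,\qquad\E[\Delta\Delta^*]=\gamma\sigma\sigma^*+O(\gamma^{3/2}\Phi).
\end{equation}
Since $\xi\leqslant\sqrt\gamma(1+|U|+|\W|)$, dominated convergence gives, for each $c>0$,
\begin{equation}\label{eq:xi}
\E\xi^2=O(\gamma),\qquad\E[\xi^2(1\wedge\xi)]=o(\gamma),\qquad\E[\xi^2;\xi>c]=o(\gamma).
\end{equation}
By \eqref{eq:V}, $\sqrt V$ is Lipschitz. Finally, $D^2(V^p)\leqslant p\Lambda_pV^{p-1}I_d$ for every $p>0$, so that
\begin{equation}\label{eq:taylor}
V^p(x+\Delta)\leqslant V^p+pV^{p-1}\langle\nabla V,\Delta\rangle+\frac{p\Lambda_p}2|\Delta|^2\sup_{t\in[0,1]}V^{p-1}(x+t\Delta).
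\end{equation}

\subsubsection{Polynomial case}

We isolate the event $\J=\{\Phi\xi^2>V\}$, on which the increment may be larger than $\sqrt V$. On $\J$ we have $\xi>1$ and $V(x+\Delta)\leqslant C\Phi\xi^2$.

\begin{lemma}\label{lem:drift}
Let $P\geqslant1$ and assume $\mathcal R_{P,0}$. Then, as $\gamma\to0$, for every event $D$,
\[
\E[V^P(x+\Delta);D]\leqslant V^P+\gamma PV^{P-1}\big(\beta-\alpha\Phi+o(1)\Phi\big)+C\Phi^P\,\E[\xi^{2P};D\cap\J].
\]
If $U$ and $\W$ have moments of order $2P$, the last term can be omitted.
\end{lemma}

\begin{proof}
The last term bounds the contribution of $D\cap\J$. Under the moment assumption, dominated convergence gives $\E[\xi^{2P};\xi>1]=o(\gamma)$, and this term is $o(\gamma)V^{P-1}\Phi$.

It remains to bound $\E[V^P(x+\Delta);\J^c]$. On $\J^c$ we have $\sqrt\Phi\,\xi\leqslant\sqrt V(1\wedge\xi)$. Thus the supremum in \eqref{eq:taylor}, with $p=P$, is at most $V^{P-1}(1+C(1\wedge\xi))$. By \eqref{eq:incr} and \eqref{eq:xi},
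\[
\E\big[|\Delta|^2(1+C(1\wedge\xi))\big]\leqslant\gamma|\sigma|^2+o(\gamma)\Phi .
\]
On $\J$ we have $|\langle\nabla V,\Delta\rangle|\leqslant C\sqrt{V\Phi}\,\xi\leqslant C\Phi\xi^2$. Therefore $\E[\langle\nabla V,\Delta\rangle;\J^c]=\gamma\langle\nabla V,b\rangle+o(\gamma)\Phi$. We insert these two estimates in \eqref{eq:taylor} and use $\mathcal R_{P,0}$.
\end{proof}

\begin{lemma}\label{lem:rec}
Assume $\mathcal R_{p,\lambda}$ for some $p>0$ and $\lambda\geqslant0$. Then some compact set is a.s. visited infinitely often by $(\X_n)$.
\end{lemma}

\begin{proof}
Since $\Lambda_1\leqslant\Lambda_p$, $\mathcal R_{1,0}$ holds. By Lemma \ref{lem:drift} with $P=1$, there is a compact set $\mathcal K$ such that $Q_\gamma V\leqslant V-\gamma$ outside $\mathcal K$ for small $\gamma$. Let $j$ be large and let $T$ be the first $n\geqslant j$ with $\X_n\in\mathcal K$. Conditionally on $\F_j$, the process $V(\X_{n\wedge T})+\Gamma_{n\wedge T}$, $n\geqslant j$, is a non-negative supermartingale. It converges a.s., and so $T<\infty$ a.s.
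\end{proof}

\begin{lemma}\label{lem:kappa}
In case \textbf{ii} of Theorem \ref{th:pol}, there is a non-increasing sequence $(\kappa_n)$ such that
\begin{equation}\label{eq:kappa}
\E\big[1\wedge(\xi^{2p}/\Gamma_n)\big]\leqslant\gamma_n\kappa_n,\qquad\kappa_n\Gamma_n\to0,\qquad\sum_n\gamma_n\kappa_n\Phi^p(\X_{n-1})<\infty\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Put $u=1+r(p-1)>1$ and $v=1+r(2p-1)>1$, so that
\begin{equation}\label{eq:uv}
\gamma_n^p/\Gamma_n\asymp n^{-u},\qquad\gamma_n^{2p}/\Gamma_n\asymp n^{-v}.
\end{equation}
The expectation in \eqref{eq:kappa} is at most $Ca_n$, where
\[
a_n=\E\big[1\wedge(|U|^{2p}n^{-u})\big]+\E\big[1\wedge((1+|\W|)^{2p}n^{-v})\big].
\]
The sequence $(a_n)$ is non-increasing. It is summable by \eqref{eq:mom}, because $\sum_n1\wedge(zn^{-u})\leqslant Cz^{1/u}$ for $z\geqslant0$, and likewise for $v$. Set $\kappa_n=C_1\sum_{k\geqslant n/2}k^{r-1}a_k$. Then $\kappa_n\geqslant C_1n^ra_n/2$, which gives the first property if $C_1$ is large. Exchanging the sums gives $\sum_n\gamma_n\kappa_n\leqslant C\sum_ka_k<\infty$. The second property follows, since $\kappa_n\Gamma_n\leqslant\kappa_n\Gamma_j+\sum_{k>j}\gamma_k\kappa_k$ for $n\geqslant j$.

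Let $\Omega_n=\{\xi^{2p}\leqslant\Gamma_n\}$, where $\xi$ is that of the $n$-th step. We have just proved that
\begin{equation}\label{eq:Omega}
\PP(\Omega_n^c)\leqslant\gamma_n\kappa_n,\qquad\E[\xi^{2p};\Omega_n]\leqslant\gamma_n\kappa_n\Gamma_n=o(\gamma_n).
\end{equation}
We apply Lemma \ref{lem:drift} with $P=p$ and $D=\Omega_n$. As $\Phi\to\infty$ and $\Phi^p\leqslant V^{p-1}\Phi$, there is $c>0$ such that, for large $n$ and all $x$,
\[
\E[V^p(x+\Delta);\Omega_n]\leqslant V^p+\gamma_n(C-c\Phi^p).
\]
For $j$ large, $R>0$ and $n\geqslant j$, put $D_n=\{V(\X_j)\leqslant R\}\cap\Omega_{j+1}\cap\dots\cap\Omega_n$ and $z_n=\E[V^p(\X_n);D_n]$. Then $c\gamma_n\E[\Phi^p(\X_{n-1});D_{n-1}]\leqslant z_{n-1}-z_n+C\gamma_n$ for $n>j$. Since $(\kappa_n)$ is non-increasing,
\[
c\sum_{n>j}\gamma_n\kappa_n\E[\Phi^p(\X_{n-1});D_{n-1}]\leqslant\kappa_{j+1}R^p+C\sum_n\gamma_n\kappa_n<\infty .
\]
The series in \eqref{eq:kappa} therefore converges a.s. on $\bigcap_nD_n$. By the Borel--Cantelli lemma, the union of these events over the integers $j$ and $R$ has probability one.
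\end{proof}

\begin{proposition}\label{prop:pol}
Under the assumptions of Theorem \ref{th:pol}, put $t_0=p/s$. There are $t_1>t_0$, $c>0$ and $\beta_1\geqslant0$ such that $\LRC(Y_K,F_K,\beta_1)$ holds for every $K\geqslant1$, with
\[
Y_K=V^{t_1}\wedge(KV^{t_0}),\qquad F_K=c\,Y_K\Phi/V .
\]
\end{proposition}

\begin{proof}
We first choose $P>p$ with $P\geqslant1$ such that $\mathcal R_{P,0}$ holds. If $p<1$, we take $P=1$. If $p\geqslant1$, any $P$ close to $p$ is suitable, after decreasing $\alpha$, because $\Lambda_P\leqslant\Lambda_p+C(P-p)$ and $|\sigma|^2\leqslant C\Phi$. In case \textbf{i} we also arrange that $U$ and $\W$ have moments of order $2P$. Fix $t_1\in(p/s,P/s)$ and $\tau=P/t_1>s$.

Let $D$ be the whole space in case \textbf{i}, and let $D=\J^c$ in case \textbf{ii}. For small $\gamma$ and $t\in\{t_0,t_1\}$, Jensen's inequality, Lemma \ref{lem:drift} and the concavity of $z\mapsto z^{t/P}$ give
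\[
\|V^t(x+\Delta)\one_D\|_\tau\leqslant\E[V^P(x+\Delta);D]^{t/P}\leqslant V^t\Big(1+\gamma t\,\frac{\beta-\alpha\Phi/2}V\Big)\leqslant V^t\Big(1+\gamma\,\frac{t_1\beta-3c\Phi}V\Big),
\]
where $c=t_0\alpha/6$. Put $\beta_1=\sup V^{t_1-1}(t_1\beta-c\Phi)_+$. This constant is finite and does not depend on $K$. Taking the smaller of the two bounds, we obtain
\begin{equation}\label{eq:YK}
\|Y_K(x+\Delta)\one_D\|_\tau\leqslant Y_K+\gamma(\beta_1-2F_K).
\end{equation}
Note that $cV^{t_0-1}\Phi\leqslant F_K\leqslant cY_K$, so $F_K$ tends to infinity. In case \textbf{i}, Minkowski's inequality now yields \eqref{eq:LRC} with $e_n=0$.

In case \textbf{ii}, let $\Omega_n$ be as in \eqref{eq:Omega} and let $J=Y_K(x+\Delta)\one_{\J\cap\Omega_n}$. The constants below may depend on $K$. From $(y+z)^\tau\leqslant y^\tau+Cy^{\tau-1}z+Cz^\tau$, valid for $y,z\geqslant0$, we deduce
\begin{equation}\label{eq:split}
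\big(\ell_n\wedge(Y_K(x+\Delta)+y)\big)^\tau\leqslant\big(Y_K(x+\Delta)\one_D+y\big)^\tau+Cy^{\tau-1}J+C(\ell_n\wedge J)^\tau+\ell_n^\tau\one_{\Omega_n^c}.
\end{equation}
On $\J$ we have $J\leqslant C(\Phi\xi^2)^{t_0}\leqslant CV^{t_0-p}(\Phi\xi^2)^p$. Hence \eqref{eq:Omega} gives
\[
\E J\leqslant o(\gamma_n)V^{t_0-p}\Phi^p\leqslant o(\gamma_n)F_K,\qquad\E(\ell_n\wedge J)^\tau\leqslant\ell_n^\tau\,\frac{\E J^s}{\Gamma_n}\leqslant C\ell_n^\tau\gamma_n\kappa_n\Phi^p .
\]
Let $a=\|Y_K(x+\Delta)\one_D\|_\tau+y\geqslant y$. The first two terms on the right of \eqref{eq:split} have total expectation at most $a^\tau+Ca^{\tau-1}\E J\leqslant(a+C\,\E J)^\tau$. For large $n$, $C\,\E J\leqslant\gamma_nF_K$. Together with \eqref{eq:YK}, this proves \eqref{eq:LRC} with $e_n=C\gamma_n\kappa_n\Phi^p$. The series $\sum e_n(\X_{n-1})$ converges a.s. by Lemma \ref{lem:kappa}.
\end{proof}

\subsubsection{Exponential case}

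\begin{lemma}\label{lem:exp}
Under the assumptions of Theorem \ref{th:exp}, let $0<\lambda_1<\lambda_2<\lambda$ and $L_n=\lambda_1^{-1}\log\Gamma_n$. There are events $\Omega_n$, independent of the choice of $x$, such that $\sum_n\PP(\Omega_n^c)<\infty$ and, for large $n$ and all $x$ with $V^p\leqslant L_n$,
\begin{equation}\label{eq:expdrift}
\E\big[\exp\big(\lambda_2(L_n\wedge V^p(x+\Delta))\big);\Omega_n\big]\leqslant\exp\big(\lambda_2V^p+\gamma_n\lambda_2pV^{p-1}(\beta-\alpha\Phi/2)\big).
\end{equation}
\end{lemma}

\begin{proof}
Throughout the proof, $1\leqslant V^p\leqslant L_n=O(\log n)$.

\paragraph{Case i.}
We take for $\Omega_n$ the whole space. Here $\Lambda_p=\Lambda_1$, and $\epsilon_n:=\gamma_nL_n^\theta\to0$ by \eqref{eq:step}. Put
\[
\rho=V^{p-1/2}\quad\text{if }p\leqslant\tfrac12,\qquad\rho=L_n^{1-1/(2p)}\quad\text{if }p>\tfrac12 .
\]
In both cases $V^{p-1/2}\leqslant\rho$. By $\mathcal G_p(\theta)$, $|m|\leqslant CV^{1/2-q}$ with $q\leqslant1/2$ and $p-q=p\theta$. It follows from this and from the two other bounds in $\mathcal G_p(\theta)$ that
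\begin{equation}\label{eq:small}
\gamma\rho|m|\leqslant C\epsilon_n,\qquad\gamma V^{p-1}|\sigma|^2\leqslant C\epsilon_n,\qquad\gamma V^p|m|^2\leqslant C\epsilon_n\Phi .
\end{equation}

We bound $\zeta=L_n\wedge V^p(x+\Delta)-V^p$ in two ways. By the concavity of $z\mapsto z^p$,
\begin{equation}\label{eq:b1}
\zeta\leqslant pV^{p-1}\big(V(x+\Delta)-V\big).
\end{equation}
The second bound grows only linearly in $\Delta_3$. With $x'=x+\Delta_1+\Delta_2$, it reads
\begin{equation}\label{eq:b2}
\zeta\leqslant pV^{p-1}\big(V(x')-V\big)+C\rho|\Delta_3| .
\end{equation}
For $p>1/2$, the map $z\mapsto L_n\wedge z^{2p}$ is $2p\rho$-Lipschitz on $\R_+$. As $\sqrt V$ is Lipschitz, $L_n\wedge V^p(x+\Delta)\leqslant V^p(x')+C\rho|\Delta_3|$, and \eqref{eq:b2} follows by concavity. For $p\leqslant1/2$, the concavity of $z\mapsto z^{2p}$ gives $\zeta\leqslant2pV^{p-1/2}(\sqrt{V(x')}-\sqrt V+C|\Delta_3|)$, and we use $\sqrt{V(x')}-\sqrt V\leqslant(V(x')-V)/(2\sqrt V)$.

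Fix $\varepsilon>0$ such that $\varepsilon\Lambda_1|\sigma|^2\leqslant\alpha\Phi/2$. We apply \eqref{eq:taylor} with exponent $1$ in \eqref{eq:b1} and \eqref{eq:b2}, and we use Young's inequality and $V^{p-1}|\langle\nabla V,\Delta_3\rangle|\leqslant C\rho|\Delta_3|$. The smaller of the two resulting bounds gives
\begin{equation}\label{eq:zeta}
\zeta\leqslant pV^{p-1}\big(\gamma\langle\nabla V,b\rangle+C\gamma^2\Phi\big)+\zeta_0+\zeta_1+\zeta_2+\zeta_3,
\end{equation}
where
\begin{align*}
\zeta_0&=pV^{p-1}\langle\nabla V,\Delta_2\rangle,&\zeta_1&=\tfrac12(1+\varepsilon)\Lambda_1\,pV^{p-1}|\Delta_2|^2,\\
\zeta_2&=pV^{p-1}\langle\nabla V,\Delta_3\rangle,&\zeta_3&=C\big(V^{p-1}|\Delta_3|^2\wedge\rho|\Delta_3|\big).
\end{align*}

Write $\Psi_t(Z)=t^{-1}\log\E e^{tZ}$, and define $t>0$ by $1/\lambda_2=1/\lambda+3/t$. By H\"older's inequality,
\[
\Psi_{\lambda_2}(\zeta_0+\zeta_1+\zeta_2+\zeta_3)\leqslant\Psi_\lambda(\zeta_0)+\Psi_t(\zeta_1)+\Psi_t(\zeta_2)+\Psi_t(\zeta_3).
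\]
Since $U$ is Gaussian, $\Psi_\lambda(\zeta_0)=\gamma pV^{p-1}\cdot\frac{\lambda p}2V^{p-1}|\sigma^*\nabla V|^2$. By \eqref{eq:small}, $\zeta_1\leqslant C\epsilon_n|U|^2$ and $|\zeta_2|+\zeta_3\leqslant C\epsilon_n|\W|$. Moreover $\Psi_t(Z)\leqslant\E[Ze^{tZ}]$ if $Z\geqslant0$, and $\Psi_t(Z)\leqslant\frac t2\E[Z^2e^{t|Z|}]$ if $Z$ is centered. For large $n$, we thus have
\begin{align*}
\Psi_t(\zeta_1)&\leqslant\E\zeta_1+C\gamma V^{p-1}|\sigma|^2\,\E\big[|U|^2(e^{C\epsilon_n|U|^2}-1)\big]
\leqslant\gamma pV^{p-1}\big(\tfrac12(1+\varepsilon)\Lambda_1|\sigma|^2+o(1)\Phi\big),\\
\Psi_t(\zeta_2)&\leqslant C\gamma^2V^{2p-1}|m|^2\,\E\big[|\W|^2e^{C\epsilon_n|\W|}\big]\leqslant C\gamma\epsilon_nV^{p-1}\Phi,\\
\Psi_t(\zeta_3)&\leqslant C\gamma^2V^{p-1}|m|^2\,\E\big[|\W|^2e^{C\epsilon_n|\W|}\big]\leqslant C\gamma^2V^{p-1}\Phi .
\end{align*}
With \eqref{eq:zeta} and $\mathcal R_{p,\lambda}$, this gives $\Psi_{\lambda_2}(\zeta)\leqslant\gamma pV^{p-1}(\beta-\frac34\alpha\Phi+o(1)\Phi)$, and \eqref{eq:expdrift} follows.

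\paragraph{Case ii.}
Choose $\delta\in(0,1/2)$ such that $\mu:=k(1/2-\delta)>1/r$, and let $\Omega_n=\{\xi\leqslant\gamma_n^\delta\}$. By Markov's inequality, $\PP(\Omega_n^c)\leqslant C\gamma_n^\mu$, which is summable. By the Cauchy--Schwarz inequality, $\E[\xi;\Omega_n^c]\leqslant C\gamma^{(1+\mu)/2}$. Put $\delta'=\delta\wedge\frac{\mu-1}2>0$.

On $\Omega_n$ we have $V(x+t\Delta)=V\cdot(1+O(\gamma^\delta))$ for $t\in[0,1]$. So \eqref{eq:taylor} gives
\[
V^p(x+\Delta)-V^p\leqslant\overline\zeta:=pV^{p-1}\Big(\langle\nabla V,\Delta\rangle+\frac{\Lambda_p}2(1+C\gamma^\delta)|\Delta|^2\Big)\qquad\text{on }\Omega_n .
\]
On $\Omega_n$ we also have $\overline\zeta=pV^{p-1}\langle\nabla V,\Delta\rangle+O(V^p\gamma^\delta\xi)$ and $|\overline\zeta|\leqslant CV^p\xi\leqslant CL_n\gamma_n^\delta\to0$. Using \eqref{eq:incr} and the bound on $\E[\xi;\Omega_n^c]$, we find
\begin{align*}
\E[\overline\zeta;\Omega_n]&\leqslant\gamma pV^{p-1}\big(\langle\nabla V,b\rangle+\tfrac12\Lambda_p|\sigma|^2\big)+CV^p\gamma^{1+\delta'},\\
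\E[\overline\zeta^2;\Omega_n]&\leqslant\gamma p^2V^{2p-2}|\sigma^*\nabla V|^2+CV^{2p}\gamma^{1+\delta},\qquad\E[|\overline\zeta|^3;\Omega_n]\leqslant CV^{3p}\gamma^{1+\delta}.
\end{align*}
The three remainders are $o(\gamma)V^{p-1}\Phi$, because $V\leqslant(C\log n)^{1/p}$ and $\gamma_n=O(n^{-r})$. Since $e^z\leqslant1+z+z^2/2+|z|^3$ for $|z|\leqslant1$, assumption $\mathcal R_{p,\lambda}$ gives
\[
\E[e^{\lambda_2\overline\zeta};\Omega_n]\leqslant1+\gamma\lambda_2pV^{p-1}(\beta-\alpha\Phi/2)
\]
for large $n$. This implies \eqref{eq:expdrift}.
\end{proof}

\begin{proposition}\label{prop:exp}
Under the assumptions of Theorem \ref{th:exp}, let $\lambda_1\in(0,\lambda)$ and $Y=\exp(\lambda_1V^p/s)$. Then $\LRC(Y,Y/V,\beta_1)$ holds for some $\beta_1\geqslant0$.
\end{proposition}

\begin{proof}
Take $\lambda_2\in(\lambda_1,\lambda)$ and $\tau=s\lambda_2/\lambda_1>s$. The condition $Y\leqslant\ell_n$ is equivalent to $V^p\leqslant L_n$, and \eqref{eq:expdrift} reads
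\[
\|(\ell_n\wedge Y(x+\Delta))\one_{\Omega_n}\|_\tau\leqslant Ye^{\gamma_ng},\qquad g=\frac{\lambda_1p}sV^{p-1}(\beta-\alpha\Phi/2).
\]
Outside a compact set, $g\leqslant-2/V$, so that $e^{\gamma g}\leqslant1-\gamma/V$ for $\gamma\leqslant1/2$. On this compact set, $Y$ and $g$ are bounded. Hence $Ye^{\gamma g}\leqslant Y+\gamma(\beta_1-Y/V)$ for some $\beta_1$ and all $\gamma\leqslant1/2$. Finally,
\[
\big(\ell_n\wedge(Y(x+\Delta)+y)\big)^\tau\leqslant\big((\ell_n\wedge Y(x+\Delta))\one_{\Omega_n}+y\big)^\tau+\ell_n^\tau\one_{\Omega_n^c}.
\]
Minkowski's inequality yields \eqref{eq:LRC} with $e_n=\PP(\Omega_n^c)$.
\end{proof}

\subsection{Proof of the infinitesimal estimation}

\begin{proposition}\label{prop:inf}
Assume \eqref{eq:V} and $\mathfrak B(\Phi)$. Then \eqref{eq:inf} holds for every $f\in\mathcal C_K^2(\R^d)$, with $g=Af$.
\end{proposition}

\begin{proof}
Let $f$ be supported in $\{|x|\leqslant R\}$, with $R\geqslant1$. Since $\sqrt V$ is Lipschitz, $|\Delta|\leqslant C(1+|x|)\xi$.

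If $|x|>2R$, then $f(x)=Af(x)=0$, and $f(x+\Delta)\neq0$ requires $|\Delta|\geqslant|x|/2$. This forces $\xi>c$ for a constant $c>0$, an event of probability $o(\gamma)$ by \eqref{eq:xi}. Both estimates follow in this region.

If $|x|\leqslant2R$, then $|\Delta|\leqslant C\xi$, and the second estimate holds because $f$ is Lipschitz. The remainder in the second order Taylor expansion of $f(x+\Delta)$ is at most $C\xi^2\omega(C\xi)$, where $\omega$ is the bounded modulus of continuity of $D^2f$. Its expectation is $o(\gamma)$ by dominated convergence. The first estimate then follows from \eqref{eq:incr}.
\end{proof}

\subsection{Proof of Theorems \ref{th:pol} and \ref{th:exp}}

By Lemma \ref{lem:rec}, the recurrence assumption of Theorem \ref{th:tight} is satisfied in both settings.

\paragraph{Step 1. Uniform integrability, polynomial case.}
Let $G=V^{p/s-1}\Phi$. By Proposition \ref{prop:pol} and Theorem \ref{th:tight}, a.s. $\limsup_n\nu_n^\eta(F_K)\leqslant\beta_1+1$ for all integers $K\geqslant1$. On $\{V^{t_1-t_0}\geqslant K\}$ we have $F_K=cKG$, and this set contains $\{|x|>R\}$ for large $R$. The left-hand side of \eqref{eq:UI} is therefore at most $(\beta_1+1)/(cK)$ for every $K$, so it vanishes.

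\paragraph{Step 2. Uniform integrability, exponential case.}
Let $G=\exp(\lambda'V^p)$ and choose $\lambda_1\in(s\lambda',\lambda)$. By Proposition \ref{prop:exp} and Theorem \ref{th:tight}, a.s. $\limsup_n\nu_n^\eta(Y/V)<\infty$. Since $G=o(Y/V)$ at infinity, \eqref{eq:UI} holds.

\paragraph{Step 3. Conclusion.}
Choose a countable set $\mathcal D\subset\mathcal C_K^2(\R^d)$ such that each function of $\mathcal C_K^2(\R^d)$ is a $\mathcal C^2$ limit of elements of $\mathcal D$ supported in a common ball. By Propositions \ref{prop:id} and \ref{prop:inf}, a.s. $\nu_n^\eta(Af)\to0$ for all $f\in\mathcal D$. Every weak limit point $\nu_\infty$ of $(\nu_n^\eta)$ thus satisfies $\nu_\infty(Af)=0$ for all $f\in\mathcal C_K^2(\R^d)$. By the Echeverr\'ia--Weiss theorem \cite[Chapter 4, Theorem 9.17]{EK}, a probability measure with this property is the marginal law of a stationary solution of the martingale problem for $A$. As this problem is well posed, $\nu_\infty$ is invariant. \qed

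\subsection{Proof of Theorem \ref{th:opt}}

\subsubsection{Polynomial case}

We prove \textbf{A}. The assumptions $\mathfrak B(\Phi)$ and $\mathcal R_{p,0}$ hold for every $p>0$. The diffusion has a unique invariant distribution $\nu$, with a positive density proportional to $\sigma^{-2}(x)\exp\int_0^x2b/\sigma^2$. If \eqref{eq:mom} holds, Theorem \ref{th:pol}.\textbf{ii} with $s=1$ gives the convergence. Suppose now that \eqref{eq:mom} fails, and let $u,v$ be as in \eqref{eq:uv}.

\paragraph{Step 1. Visits to an interval.}
By Theorem \ref{th:pol}.\textbf{i} with exponent $1/2$, $\nu_n^\gamma\to\nu$ weakly a.s. Let $O$ be a non-empty bounded open interval and let $N_n=\#\{k\leqslant n:\X_{k-1}\in O\}$. Then
\[
\Gamma_n\nu_n^\gamma(O)\leqslant C\sum_{k\leqslant N_n}k^{-r}\leqslant CN_n^{1-r}.
\]
As $\liminf_n\nu_n^\gamma(O)\geqslant\nu(O)>0$, we get $\liminf_nN_n/n>0$ a.s. By an Abel transform, $\sum_n\pi_n\one_O(\X_{n-1})=\infty$ a.s. for every non-increasing and non-summable sequence $\pi_n\geqslant0$.

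\paragraph{Step 2. Large values of the scheme.}
We claim that
\begin{equation}\label{eq:large}
\limsup_n|\X_n|^{2p}/\Gamma_n=\infty\quad\text{a.s.}
\end{equation}
Suppose first that $\E|U|^{2p/u}=\infty$. Take $O$ on which $\sigma$ is constant, and $\pi_n=\PP(|U|^{2p}>Kn^u)$ with $K>0$. By Step 1 and the conditional Borel--Cantelli lemma, there are a.s. infinitely many $n$ with $\X_{n-1}\in O$ and $|U_n|^{2p}>Kn^u$. Since $m=0$ on $O$, we have $|\X_n|\geqslant\sqrt{\gamma_n}|U_n|-C$ for these $n$. As $K$ is arbitrary, \eqref{eq:uv} gives \eqref{eq:large}.

Suppose next that $\E|U|^{2p/u}<\infty$. Then $\sqrt{\gamma_n}|U_n|=o(\Gamma_n^{1/(2p)})$ a.s. and $\E|\W|^{2p/v}=\infty$. Take $O$ on which $|m|=|\sigma\sigma'|\geqslant c>0$. When $\X_{n-1}\in O$, we have $|\X_n|\geqslant c\gamma_n|\W_n|-2\sqrt{\gamma_n}|U_n|-C$. The same argument with $\pi_n=\PP(|\W|^{2p}>Kn^v)$ gives \eqref{eq:large}.

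\paragraph{Step 3. Conclusion.}
Let $n$ be so large that $\gamma_k\leqslant1/2$ for $k>n$, and let $n'$ be the first index with $\Gamma_{n'}\geqslant\Gamma_n+1$. For $n\leqslant k\leqslant n'$, we have $\Pi_k:=\prod_{j=n+1}^k(1-\gamma_j)\geqslant e^{-4}$. Given $\F_n$, the process $\X_k/\Pi_k-\X_n$ is a centered martingale. Its variance is bounded by a constant, because $\sigma$ and $m$ are bounded. By Doob's inequality there is a constant $C_2$ such that, with conditional probability at least $1/2$, $|\X_k|\geqslant e^{-4}(|\X_n|-C_2)_+$ for all $n\leqslant k\leqslant n'$. In that case
\[
\nu_{n'}^\gamma(V^p)\geqslant e^{-8p}\,\frac{(|\X_n|-C_2)_+^{2p}}{\Gamma_n+2}.
\]
By \eqref{eq:large}, for every $K$, a.s. $\PP(\sup_j\nu_j^\gamma(V^p)>K\mid\F_n)\geqslant1/2$ for infinitely many $n$. L\'evy's zero-one law shows that $\sup_j\nu_j^\gamma(V^p)>K$ a.s. \qed

\subsubsection{Exponential case}

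We prove \textbf{B}. Here $|\sigma|=1$ and $|m|=h'=MV^{1/2-q}$, which gives $\mathfrak B(\Phi)$ and $\mathcal G_p(\theta)$. The left-hand side of $\mathcal R_{p,\lambda}$ is at most $1-2(1-\lambda)x^2$. The generator is $Af=-xf'+f''/2$, so $\nu=\mathcal N(0,1/2)$. If \eqref{eq:step} holds, the convergence follows from Theorem \ref{th:exp}.\textbf{i} with $s=1$.

Suppose that \eqref{eq:step} fails. There are $c>0$ and an infinite set $\mathcal I$ of integers $N$ such that, with $L=\log N$,
\[
\gamma_k\geqslant\gamma_N\geqslant cL^{-\theta}\qquad\text{for all }k\leqslant N .
\]
In what follows, $N\in\mathcal I$ is large.

\paragraph{Step 1. Tail of one step.}
Let $\sigma^\perp=(-\sin h,\cos h)$, so that $m_{ij}=h'\sigma_i^\perp\sigma_j$. For fixed $x$, the processes $B=\langle\sigma(x),W\rangle$ and $B^\perp=\langle\sigma^\perp(x),W\rangle$ are independent Brownian motions. Hence, conditionally on $\F_{k-1}$,
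\begin{equation}\label{eq:OU}
\X_k=(1-\gamma_k)\X_{k-1}+\sqrt{\gamma_k}\,B_1+\gamma_kh'(\X_{k-1})\,I,\qquad I=\int_0^1B_t\,dB_t^\perp .
\end{equation}
Given $B$, the variable $I$ is centered Gaussian with variance $\int_0^1B_t^2dt\geqslant(\int_0^1B_tdt)^2$, and $\int_0^1B_tdt$ has law $\mathcal N(0,1/3)$. If $Z$ is standard normal, it follows that $\PP(|I|\geqslant z)\geqslant\PP(Z^2\geqslant\sqrt3z)^2\geqslant2c_0e^{-2z}$ for all $z\geqslant0$, with an absolute constant $c_0\in(0,1)$. By the conditional symmetry of $I$,
\begin{equation}\label{eq:tail}
\PP\big(|\X_k|\geqslant z\,\gamma_kh'(\X_{k-1})\mid\F_{k-1}\big)\geqslant c_0e^{-2z},\qquad z\geqslant0 .
\end{equation}

In the next two steps we establish the following property, with a constant $K(M)$ which tends to infinity with $M$.
\begin{itemize}
\item[$(\ast)$] The interval $\{1,\dots,N-1\}$ contains at least $N/(CL)$ disjoint deterministic blocks of consecutive steps such that, for each block, conditionally on the past at its beginning, $V^p(\X)\geqslant K(M)L$ at its end with probability at least $N^{-2/3}$.
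\end{itemize}

\paragraph{Step 2. Case $\theta<1$.}
Here $0<q\leqslant1/2$. If $\sqrt V(\X_{k-1})\geqslant2^j$, then $h'(\X_{k-1})\geqslant M2^j4^{-qj}$. For $k\leqslant N$, we deduce from \eqref{eq:tail} that $\sqrt V(\X_k)\geqslant2^{j+1}$ with conditional probability at least $c_0\exp(-4\cdot4^{qj}/(M\gamma_N))$. Since $V\geqslant1$, from any starting point $J$ consecutive steps lead to $V\geqslant4^J$ with probability at least
\[
c_0^J\exp\Big(-\frac{C_q4^{qJ}}{M\gamma_N}\Big),\qquad C_q=\frac4{4^q-1}.
\]
Let $J$ be the largest integer with $4^{qJ}\leqslant cML^{1-\theta}/(2C_q)$. Then $1\leqslant J=O(\log L)$, and the probability above is at least $c_0^JN^{-1/2}\geqslant N^{-2/3}$. Moreover $4^{pJ}\geqslant K(M)L$ with $K(M)=4^{-p}(cM/(2C_q))^{1/(1-\theta)}$. This proves $(\ast)$.

\paragraph{Step 3. Case $\theta=p=1$.}
Here $h'=M\sqrt V$ and $\gamma_kL\geqslant c$ for $k\leqslant N$. Let $\varsigma$ be the sign of $\X_{k-1}$, with $\varsigma=1$ at zero. In \eqref{eq:OU}, the event $\{\varsigma B_1\geqslant\sqrt{\gamma_kL},\ \varsigma I\geqslant0\}$ has conditional probability at least $c_1e^{-\gamma_kL}$, for an absolute constant $c_1\in(0,1)$. This is at least $e^{-C_3\gamma_kL}$, where $C_3=1+c^{-1}\log(1/c_1)$. If $\gamma_k\leqslant1$, we have on this event
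\[
|\X_k|\geqslant(1-\gamma_k)|\X_{k-1}|+\gamma_k\sqrt L .
\]
Put $t=1/(8C_3)$ and discard the finitely many steps with $\gamma_k>t$. Consider consecutive steps whose total duration lies in $[t,2t]$. There are at most $2tL/c$ of them. With conditional probability at least $e^{-2tC_3L}=N^{-1/4}$, the event above occurs at each of them, and then $|\X|\geqslant(1-e^{-t})\sqrt L$ at the end. We add one more step and apply \eqref{eq:tail} with $z=L/8$. With probability at least $c_0N^{-1/2}\geqslant N^{-2/3}$, the whole block ends with $|\X|\geqslant\frac{cM}8(1-e^{-t})\sqrt L$. This proves $(\ast)$ with $K(M)=(cM(1-e^{-t})/8)^2$.

\paragraph{Step 4. Conclusion.}
By $(\ast)$, the probability that $V^p(\X_k)<K(M)L$ for all $k<N$ is at most $\exp(-N^{1/3}/(CL))$, which is summable. By the Borel--Cantelli lemma, a.s. for all large $N\in\mathcal I$,
\[
\nu_N^\gamma(e^{\lambda V^p})\geqslant\frac{\gamma_N}{\Gamma_N}N^{\lambda K(M)}\geqslant\frac{c\,N^{\lambda K(M)-1}}{\gamma_1(\log N)^\theta}.
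\]
The right-hand side tends to infinity as soon as $\lambda K(M)>1$. \qed

\end{document}
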